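# Tight Quantum Query-to-Communication Lifting for Large Gadgets and Long Messages via Desamplizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob hold samples of $N$ pairs of $n$-qubit pure states. Each pair is promised to be identical or at angle $\pi/2\ell$, and they want a function $f$ of the $N$ bits that say which pairs differ. The samplizer of Wang and Zhang turns a quantum query algorithm for $f$ into a protocol for this task. We prove a converse, a *desamplizer*, which turns protocols back into query algorithms. With at most $2^{n/2}$ samples per state, every entanglement-assisted protocol that sends $q$ qubits (classical bits included) in $r$ messages satisfies
$$q+N^3r=\Omega\big(n\ell\,\mathrm Q(f)\big),$$
where $\mathrm Q(f)$ is the bounded-error quantum query complexity. This is tight when $n\ge N^3$ and $\Omega(N^3\ell^2)$ samples are available.

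The same proof gives $q+N^3r=\Omega(n\,\mathrm Q(f))$ for classical inputs, when $f$ is composed with the $n$-bit inner product. Hence, for $n\ge N^3$, quantum query complexity lifts with only a constant-factor loss to the number of $n$-qubit messages. It also lifts to the total communication of protocols whose messages have average length at least $N^3$.

**Keywords:** quantum communication complexity, lifting theorems, samplizer, trace distance, fidelity, adversary bound, modular flow.

## 1 Introduction

The closeness of two pure states is described by one angle $\theta(\varphi,\psi)=\arccos|\langle\varphi|\psi\rangle|$. Their fidelity is $\mathrm F=\cos\theta$ and their trace distance is $\mathrm T=\sin\theta$. Wang and Zhang [WZ24] estimate both with the optimal number of samples. They design a query algorithm for the reflections $R_\varphi=I-2|\varphi\rangle\langle\varphi|$ and $R_\psi$, and their *samplizer* then implements each query from samples. Their last open question asks for a samplizer that works across laboratories with limited quantum communication.

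One construction is immediate. Each reflection is applied by the party who holds the relevant samples, and the target register travels between the two parties. A query then costs a round trip of about $n$ qubits.

A general protocol need not resemble a query algorithm. It may process exponentially many samples jointly, encode fragments of many states in one message, and consume any amount of entanglement. The substance of the question is therefore the converse:

> *Can a protocol that holds samples communicate less than the best samplized query algorithm?*

We study it for arbitrary functions of many comparisons. Throughout, $f$ is a nonconstant, possibly partial, Boolean function on $N$ bits, and $\ell\ge1$ is an integer.

**Problem $f_\ell$.** Alice has $S$ samples of each of the $n$-qubit states $\varphi_1,\dots,\varphi_N$, and Bob has $S$ samples of each of $\psi_1,\dots,\psi_N$. It is promised that $\theta(\varphi_j,\psi_j)=x_j\pi/2\ell$ for all $j$, for some $x$ in the domain of $f$. Alice must output $f(x)$ with probability at least $2/3$.

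Prior entanglement is free, and all communication is counted. We write $q$ for the total number of qubits sent and $r$ for the number of messages.

**Theorem 1.1** (Theorems 7.1 and 8.1 restated). *If $S\le2^{n/2}$, every protocol for $f_\ell$ satisfies*
$$q+N^3r=\Omega\big(n\ell\,\mathrm Q(f)\big).$$
*Conversely, $f_\ell$ has a protocol with $O(\ell\,\mathrm Q(f))$ messages of $n+\lceil\log_2(N+1)\rceil$ qubits, using $O(N\ell^2\mathrm Q(f)^2)$ samples per state.*

The proof applies to classical inputs as well. In the problem $f\circ\mathrm{IP}_n$, Alice has $u_1,\dots,u_N\in\mathbb F_2^n$, Bob has $v_1,\dots,v_N\in\mathbb F_2^n$, and they want $f(u_1\cdot v_1,\dots,u_N\cdot v_N)$. Whether the query simulation of Buhrman, Cleve and Wigderson [BCW98] is optimal for such compositions is the quantum lifting problem. Anshu, Ben-David and Kundu [ABK21] note that no lifting theorem was known even for the positive-weight adversary bound with a large gadget.

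**Theorem 1.2** (Theorem 8.4 restated). *For $n\ge3$, every protocol for $f\circ\mathrm{IP}_n$ satisfies $q+N^3r=\Omega(n\,\mathrm Q(f))$. For $n\ge N^3$ this is tight.*

Table 1 lists the resulting characterizations. All implicit constants are universal.

| Problem | Fewest messages of at most $n$ qubits | Least total communication, if the average message has at least $N^3$ qubits |
|---|---|---|
| $f_\ell$, with $cN^3\ell^2\le S\le 2^{n/2}$ | $\Theta(\ell\,\mathrm Q(f))$ | $\Theta(n\ell\,\mathrm Q(f))$ |
| $f\circ\mathrm{IP}_n$ | $\Theta(\mathrm Q(f))$ | $\Theta(n\,\mathrm Q(f))$ |

*Table 1: Entanglement-assisted complexity for $n\ge\max(3,N^3)$. Here $c$ is a sufficiently large constant.*

Both lower bounds come from a simulation that reproduces Alice's whole output state, so it also covers relations and sampling tasks. For a single pair the charge per message is a constant. Estimating $\mathrm T$ or $\mathrm F$ to error $\varepsilon$ then costs $\Theta(n/\varepsilon)$ qubits with any number of messages, provided $c/\varepsilon^2\le S\le2^{n/2}$ (Corollary 8.2).

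The term $N^3r$ is a real limitation. We do not prove lifting with logarithmic-size gadgets, or a tight bound on the total communication of protocols with many short messages when $N$ grows. We also do not treat free classical communication.

**Organization of this paper.** Section 2 explains the ideas, Section 3 discusses earlier work, and Section 4 collects tools. Section 5 proves a general simulation theorem, which Section 6 specializes to samples. Section 7 gives the protocol and Section 8 the lower bounds.

## 2 Techniques

### 2.1 The angle as a modular flow

Take a Haar-random $\chi\perp|0\rangle$. Give Alice copies of $(|0\rangle+e^{i\theta}\chi)/\sqrt2$ and Bob copies of $(|0\rangle+e^{-i\theta}\chi)/\sqrt2$. Call a copy *excited* if it is orthogonal to $|0\rangle$. The angle enters only as a phase $e^{\pm i\theta}$ per excitation.

After averaging over $\chi$, each excitation also contributes about $\nu\approx\ln(2^n/S)$ to the entropy of its owner's reduced state $\rho$. So $-\ln\rho$ counts excitations in units of $\nu$. The *modular flow* $\rho^{it}$, run for time $\theta/\nu$, therefore erases the angle.

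Once a protocol has scrambled the samples, excitations can no longer be identified. Reduced states are still defined, so we can apply the same flow at every stage.

### 2.2 From messages to queries

Purify the $j$-th pair by a register $E_j$, and place the registers in a line:
$$\text{Alice},\ E_1,\ \dots,\ E_N,\ \text{Bob}.$$
Whenever $x_j=1$, run opposite flows at the two cuts next to $E_j$. The resulting *corrected states* are initially almost independent of $x$. Local operations leave their inner products unchanged, and at the end they contain Alice's true output.

It remains to see what a message $M$ does. We move $M$ along the line one register at a time. Up to a small error, passing $E_j$ changes the inner product for inputs $x,y$ only if $x_j\ne y_j$. An operator form of strong subadditivity [LKH23] factorizes this change exactly as the dual adversary bound requires.

The squared norms of the factors are essentially conditional mutual informations, which telescope over $j$. For $S\le2^{n/2}$, one qubit thus costs $O(\theta/n)$ queries. The small error comes from replacing reduced states that depend on $x$ by one that does not, and it produces the term $N^3r$.

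## 3 Related Work

Anshu, Landau and Liu [ALL22] determined the sample complexity of estimating squared fidelity under local operations and classical communication. They also use superpositions of $|0\rangle$ and a Haar-random state as hard instances. Limited quantum communication was added in [AS24, GHYZ24]. These papers concern one pair of states and leave classical communication free, so their model is incomparable with ours. Certification against a known state under communication constraints is studied in [DSW26].

Randomized query complexity lifts tightly to communication [GPW20, CFKMP19]. In the quantum setting, approximate degree lifts [She11, SZ09], but for partial functions it can be exponentially smaller than $\mathrm Q(f)$ [AB23].

The closest earlier work is [ABK21]. With a constant-size gadget, it gives the bound $\Omega(\mathrm{CAdv}(f)/r^2)$ for $r$ rounds, where $\mathrm{CAdv}$ is the classical adversary bound. It also lifts a restricted positive-weight adversary bound under a conjecture. We lift the full negative-weight bound unconditionally, at the price of a large gadget and a charge per message.

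Several of our ingredients are standard.

- Charging a message to coordinates by the chain rule is the method of quantum information complexity [JRS03, Tou15].
- Comparing modular operators through their resolvents goes back to Petz [Pet86].
- That entropy behaves almost like a linear observable on a small set of states is familiar from holography [ADS17].

## 4 Preliminaries

All registers are finite-dimensional, and entropies are in nats. For a unit vector $w$ and a set $Z$ of registers, $w_Z$ is the reduced state and $H(Z)_w$ is its entropy. We write $H(M|Z)=H(MZ)-H(Z)$ and use $|H(M|Z)|\le\ln\dim M$.

### 4.1 Protocols

The parties start with their inputs and an input-independent shared pure state $\zeta$. They apply local isometries and send $r\ge1$ nonempty registers, whose sizes and directions are fixed in advance. At the end Alice measures her registers. Intermediate measurements and randomness are purified as usual, and a classical bit counts as a qubit.

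### 4.2 The query norm

Let $C$ be a matrix with zero diagonal, indexed by $\{0,1\}^N$. Define $\|C\|_{\rm q}$ as the least $W$ for which there are vectors $u_{xj},v_{xj}$ such that, for all $x,y$,
$$C_{xy}=\sum_{j:\,x_j\ne y_j}\langle u_{xj}|v_{yj}\rangle,\qquad \sum_j\|u_{xj}\|^2\le W,\qquad\sum_j\|v_{xj}\|^2\le W.$$
This is the filtered $\gamma_2$ norm of [LMRŠS11]. By Cauchy–Schwarz, $|C_{xy}|\le\|C\|_{\rm q}$.

For a family $a=(a_x)$ of unit vectors, let $G(a)_{xy}=\langle a_x|a_y\rangle$. Let $J$ be the all-ones matrix.

**Theorem 4.1** (State conversion, [LMRŠS11, Theorem 4.1 and Proposition 4.6]). *Fix $\delta>0$. If $\|G(a)-J\|_{\rm q}\le W$, then a quantum algorithm with $O_\delta(1+W)$ queries to $x$ prepares $a_x$ to within trace distance $\delta$, for every $x$.*

**Lemma 4.2.** *If $a,b$ are families of unit vectors with $\|a_x-b_x\|\le\eta$ for all $x$, then $\|G(a)-G(b)\|_{\rm q}\le2N\eta$.*

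*Proof.* Assume $\eta>0$, and put
$$u_x=\eta^{-1/2}(a_x-b_x)\oplus\eta^{1/2}b_x,\qquad v_x=\eta^{1/2}a_x\oplus\eta^{-1/2}(a_x-b_x).$$
These vectors have squared norm at most $2\eta$, and $\langle u_x|v_y\rangle=G(a)_{xy}-G(b)_{xy}$. Take $u_{xj}=u_x\otimes|x_1\dots x_{j-1}\rangle$ and $v_{xj}=v_x\otimes|x_1\dots x_{j-1}\rangle$. For $x\ne y$, only the first index at which they differ contributes to the sum. For $x=y$, both sides vanish. ∎

### 4.3 Two operator facts

**Theorem 4.3** ([LKH23, Lemma 1]). *For a positive definite state $\sigma$ on registers $X,M,Y$,*
$$\sigma_X^{-1}\otimes\sigma_{MY}\le\sigma_{XM}^{-1}\otimes\sigma_Y .$$

We also use the standard integrals, absolutely convergent for $s>0$ and real $t$,
$$\ln s=\int_0^\infty\Big(\frac1{1+\lambda}-\frac1{s+\lambda}\Big)d\lambda,\qquad s^{it}-1=\frac{i\sinh\pi t}{\pi}\int_0^\infty\lambda^{it}\Big(\frac1{1+\lambda}-\frac1{s+\lambda}\Big)d\lambda. \tag{1}$$
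They follow from $\int_0^\infty\lambda^z(s+\lambda)^{-1}d\lambda=-\pi s^z/\sin\pi z$, valid for $-1<\operatorname{Re}z<0$, by taking a difference and continuing analytically to $|\operatorname{Re}z|<1$.

## 5 Simulation with Modular Flows

### 5.1 Properties of modular flows

For a set $Z$ of registers and real $t$, define a nonlinear map on unit vectors by
$$\mathsf U_Z^t(w)=w_Z^{it}\,w.$$
Here $w_Z^{it}$ is the identity on the kernel of $w_Z$, so it is unitary.

**Lemma 5.1.**

1. *$\mathsf U_Z^t=\mathsf U_{Z^c}^t$.*
2. *$\mathsf U_Z^t(Vw)=V\,\mathsf U_Z^t(w)$ for every isometry $V$ acting inside $Z$ or inside $Z^c$.*
3. *If $Z\subseteq Z'$, then $\mathsf U_Z^s$ and $\mathsf U_{Z'}^t$ commute.*

*Proof.* Both maps in (1) multiply the Schmidt term of weight $p$ by $p^{it}$. This description also gives (2). For (3), let $Y$ be the complement of $Z'$, which is disjoint from $Z$. A unitary on one of $Z,Y$ preserves the reduced state on the other. By (1), both orders give $(w_Z^{is}\otimes w_Y^{it})w$. ∎

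From now on fix $0<\tau\le2$. For disjoint sets $X,Y$, define
$$\mathsf W_{X|Y}(w)=\big(w_X^{i\tau}\otimes w_Y^{-i\tau}\big)w=\mathsf U_X^{\tau}\,\mathsf U_{Y^c}^{-\tau}(w).$$

The next lemma lets us replace a reduced state by any state that dominates it.

**Lemma 5.2.** *Let $\sigma$ be a positive definite state on $Z$ with $w_Z\le e^L\sigma$. Then*
$$\big\|(w_Z^{it}-\sigma^{it})w\big\|\le|t|(L+2),\qquad H(Z)_w\le-\langle w|\ln\sigma|w\rangle\le H(Z)_w+L .$$

*Proof.* Write $\rho=w_Z=\sum_ap_a|a\rangle\langle a|$ with all $p_a>0$, and $\sigma=\sum_bs_b|b\rangle\langle b|$. As in [NS09], draw $(a,b)$ with probability $p_a|\langle a|b\rangle|^2$, and let $\xi=\ln(p_a/s_b)$. Then
$$\mathbb E\,e^{-\xi}\le\operatorname{tr}\sigma=1,\qquad\mathbb E\,e^{\xi}=\operatorname{tr}(\rho^2\sigma^{-1})\le e^L,$$
where the last step uses $\rho^{1/2}\sigma^{-1}\rho^{1/2}\le e^LI$.

Jensen's inequality gives $0\le\mathbb E\,\xi\le L$. This is the second claim, since $\mathbb E\,\xi=-H(Z)_w-\langle w|\ln\sigma|w\rangle$.

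The function $\ln^2$ is increasing and concave on $[e,\infty)$, so
$$\mathbb E\,\xi^2\le\ln^2\big(\mathbb E\,e^{1+|\xi|}\big)\le\ln^2\big(e(1+e^L)\big)\le(L+2)^2.$$
Finally, $\|(\rho^{it}-\sigma^{it})w\|^2=\mathbb E\,|p_a^{it}-s_b^{it}|^2\le t^2\,\mathbb E\,\xi^2$. ∎

### 5.2 The cost of one message

Let $(\Psi_x)_{x\in\{0,1\}^N}$ be unit vectors on registers $A,M,E_1,\dots,E_N,B$. For $0\le j\le N$, put
$$X_j=AE_1\cdots E_j,\qquad Y_j=E_{j+1}\cdots E_NB.$$
The register $M$ can be placed on either side. Accordingly, for $1\le j\le N$, set
$$\mathsf W_j^{A}=\mathsf W_{X_{j-1}M\,|\,Y_j},\qquad\mathsf W_j^{B}=\mathsf W_{X_{j-1}\,|\,MY_j}.$$
Define the corrected states
$$\Phi^A_x=\prod_j(\mathsf W_j^A)^{x_j}(\Psi_x),\qquad\Phi^B_x=\prod_j(\mathsf W_j^B)^{x_j}(\Psi_x).$$
Each product consists of flows of nested sets, so its order is immaterial by Lemma 5.1(3).

**Lemma 5.3.** $\|G(\Phi^B)-G(\Phi^A)\|_{\rm q}=O\big(\tau(\ln\dim M+N^3)\big)$.

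*Proof.* **Step 1: hybrids.** For $0\le j\le N$, let
$$\Phi_x^j=\prod_{k\le j}(\mathsf W_k^B)^{x_k}\prod_{k>j}(\mathsf W_k^A)^{x_k}(\Psi_x).$$
Thus $\Phi^0=\Phi^A$ and $\Phi^N=\Phi^B$. The flows in this product belong to the chain
$$X_0\subseteq\dots\subseteq X_j\subseteq X_jM\subseteq\dots\subseteq X_NM,$$
so they commute.

Fix $j\ge1$ and abbreviate $X=X_{j-1}$ and $Y=Y_j$. Let $w_x$ be the above product with the factor $k=j$ omitted. Then
$$\Phi_x^{j-1}=(\mathsf W_{XM|Y})^{x_j}(w_x),\qquad\Phi_x^{j}=(\mathsf W_{X|MY})^{x_j}(w_x). \tag{2}$$
The factors with $k<j$ are flows of subsets of $X$. By Lemma 5.1(1), those with $k>j$ are flows of subsets of $Y$. So $w_x$ differs from $\Psi_x$ by a unitary on $X$ and a unitary on $Y$. In particular, the two vectors have the same entropies on $X$, $XM$, $Y$ and $MY$.

**Step 2: removing the dependence on $x$.** Let $\omega$ be the maximally mixed state of all registers, and set
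$$\sigma=\tfrac12\,\omega+2^{-N-1}\sum_x|w_x\rangle\langle w_x|,\qquad L=(N+1)\ln2 .$$
Then $\sigma>0$, and $(w_x)_Z\le e^L\sigma_Z$ for all $x$ and $Z$. Define
$$\Delta=\sigma_{XM}\otimes\sigma_Y^{-1},\qquad\widetilde\Delta=\sigma_X\otimes\sigma_{MY}^{-1},$$
both acting as the identity on $E_j$, and let
$$a^j_x=\Delta^{i\tau x_j}w_x,\qquad b^j_x=\widetilde\Delta^{i\tau x_j}w_x .$$
Each flow in (2) is a product of two unitaries on disjoint registers. Applying Lemma 5.2 to both gives
$$\|\Phi_x^{j-1}-a_x^j\|\le2\tau(L+2),\qquad\|\Phi_x^j-b_x^j\|\le2\tau(L+2). \tag{3}$$

**Step 3: factorization.** Theorem 4.3 says that $\widetilde\Delta^{-1}\le\Delta^{-1}$, so $\Delta\le\widetilde\Delta$. Hence, for all $\lambda>0$,
$$D_\lambda=(\Delta+\lambda)^{-1}-(\widetilde\Delta+\lambda)^{-1}\ge0.$$
Define a vector-valued function in $L^2(0,\infty)$ by
$$z_{xj}(\lambda)=\lambda^{i\tau x_j}D_\lambda^{1/2}w_x.$$
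There are finitely many such functions, so they span a finite-dimensional space.

Let $c_\tau=\sinh(\pi\tau)/\pi$, which is $O(\tau)$ for $\tau\le2$. Apply (1) to $\widetilde\Delta$ and to $\Delta$ with $t=\tau(y_j-x_j)$, and subtract:
$$G(b^j)_{xy}-G(a^j)_{xy}=\langle w_x|\widetilde\Delta^{it}-\Delta^{it}|w_y\rangle=i\,c_\tau(y_j-x_j)\,\langle z_{xj}|z_{yj}\rangle. \tag{4}$$
This vanishes when $x_j=y_j$. Otherwise it equals $\langle u_{xj}|v_{yj}\rangle$, where
$$u_{xj}=\sqrt{c_\tau}\,z_{xj},\qquad v_{yj}=i(2y_j-1)\sqrt{c_\tau}\,z_{yj}.$$

**Step 4: norms.** By (1), Lemma 5.2 and Step 1, with all entropies taken in $\Psi_x$,
$$\begin{aligned}\|z_{xj}\|^2&=\langle w_x|\ln\widetilde\Delta-\ln\Delta|w_x\rangle\\&=\langle w_x|\ln\sigma_X+\ln\sigma_Y-\ln\sigma_{XM}-\ln\sigma_{MY}|w_x\rangle\\&\le H(XM)-H(X)+H(MY)-H(Y)+2L\\&=H(M|X_{j-1})-H(M|X_j)+2L .\end{aligned}$$
The last line uses purity: $H(MY)=H(X_j)$ and $H(Y)=H(X_jM)$.

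For each $x$ the sum over $j$ telescopes, giving $\sum_j\|z_{xj}\|^2\le2\ln\dim M+2NL$. Together with (4),
$$\Big\|\sum_j\big(G(b^j)-G(a^j)\big)\Big\|_{\rm q}\le c_\tau\,(2\ln\dim M+2NL).$$

The matrix $G(\Phi^N)-G(\Phi^0)$ is this sum plus the $2N$ matrices $G(\Phi^j)-G(b^j)$ and $G(a^j)-G(\Phi^{j-1})$. By (3) and Lemma 4.2, their norms add up to at most $8N^2\tau(L+2)=O(\tau N^3)$. ∎

### 5.3 A general simulation

**Definition 5.4.** A *$\tau$-gadget*, for $0<\tau\le2$, is a pair of unit vectors $\Omega_0,\Omega_1$ on registers $A,E,B$ such that $\|\mathsf W_{A|B}(\Omega_1)-\Omega_0\|\le2\tau$.

To *run a protocol on $x$* is to run it on $\bigotimes_j\Omega_{x_j}$. Alice receives the registers $A_j$, Bob receives the $B_j$, and nobody touches the $E_j$.

**Theorem 5.5.** *Fix $\delta>0$. For every $\tau$-gadget and every protocol with $q$ qubits in $r$ messages, there is a quantum algorithm with*
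$$O_\delta\big(1+\tau(q+N^3r)\big)$$
*queries to $x$ whose output is within trace distance $\delta$ of Alice's final reduced state, for every $x\in\{0,1\}^N$.*

*If the protocol outputs $f(x)$ with probability at least $2/3$ on the domain of $f$, then $\mathrm Q(f)=O(\tau(q+N^3r))$.*

*Proof.* At any moment, let $A$ and $B$ denote all the registers of Alice and of Bob, and let $\Psi_x$ be the global state. With $X_j,Y_j$ as in Section 5.2, define
$$\Phi_x=\prod_j(\mathsf W_{X_{j-1}|Y_j})^{x_j}(\Psi_x).$$

**The start.** Consider a product vector $\zeta\otimes w_1\otimes\dots\otimes w_N$, with $w_k$ on $A_kE_kB_k$. Every factor other than $w_j$ is divided completely between $X_{j-1}$ and $Y_j$. By Lemma 5.1(1), the two opposite flows cancel on each such factor. So $\mathsf W_{X_{j-1}|Y_j}$ replaces $w_j$ by $\mathsf W_{A_j|B_j}(w_j)$ and changes nothing else.

It follows that initially $\|\Phi_x-\zeta\otimes\Omega_0^{\otimes N}\|\le2N\tau$. Lemma 4.2 gives $\|G(\Phi)-J\|_{\rm q}\le4N^2\tau$.

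**Local operations.** An isometry $V$ of Alice acts inside every $X_j$, and one of Bob acts inside every $Y_j$. By Lemma 5.1(2) it maps $\Phi_x$ to $V\Phi_x$, so $G(\Phi)$ is unchanged.

**Messages.** Sending $M$ in either direction switches between the two families of Lemma 5.3. Summing over the messages, the final family satisfies
$$\|G(\Phi)-J\|_{\rm q}\le W,\qquad W=O\big(\tau(q+N^3r)\big).$$

**The end.** By Lemma 5.1(1), each flow in $\Phi_x$ is realized by a unitary on some $Y_j$. So $\Phi_x$ and $\Psi_x$ have the same reduced state on $A$. The algorithm prepares $\Phi_x$ by Theorem 4.1 and outputs $A$.

For the second statement, take $\delta=1/12$, apply Alice's measurement, and repeat a constant number of times. This gives $\mathrm Q(f)=O(1+W)$. If $f(x)\ne f(y)$, one measurement distinguishes $\Phi_x$ from $\Phi_y$ with error at most $1/3$, so $|\langle\Phi_x|\Phi_y\rangle|\le2\sqrt2/3$. Hence $W\ge1-2\sqrt2/3$, and $\mathrm Q(f)=O(W)$. ∎

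## 6 Desamplizer for Pure States

### 6.1 The input distribution

Let $d=2^n-1$ and $1\le S\le d$, and put
$$\nu=\ln(1+2d/S)>1.$$
For a Haar-random unit vector $\chi$ in the $d$-dimensional space orthogonal to $|0\rangle$, let $\mu_\theta$ be the distribution of the pair
$$\varphi=\frac{|0\rangle+e^{i\theta}\chi}{\sqrt2},\qquad\psi=\frac{|0\rangle+e^{-i\theta}\chi}{\sqrt2}.$$
For $\theta\in[0,\pi/2]$, every such pair has angle exactly $\theta$.

Let $A$ hold $S$ copies of $\varphi$ and $B$ hold $S$ copies of $\psi$. Let $\Omega$ be a purification on $AEB$ of their average state under $\mu_0$. Let $K_A$ and $K_B$ count the copies orthogonal to $|0\rangle$ in $A$ and in $B$. Then
$$\Omega(\theta)=e^{i\theta(K_A-K_B)}\,\Omega$$
purifies the average state under $\mu_\theta$.

**Lemma 6.1.** *For $0\le\alpha<\beta\le\pi/2$, the pair $(\Omega(\alpha),\Omega(\beta))$ is a $\tau$-gadget with $\tau=(\beta-\alpha)/\nu$.*

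*Proof.* Since $\nu>1$, we have $\tau\le2$. Let $p_a=2^{-S}\binom Sa$.

The component of $\varphi^{\otimes S}$ with $K_A=a$ has squared norm $p_a$. Up to a scalar, it is the image of $\chi^{\otimes a}$ under a fixed isometry. Averaging over the phase of $\chi$ removes the cross terms between different $a$. The average of $|\chi\rangle\langle\chi|^{\otimes a}$ is maximally mixed on the symmetric subspace.

So, for every $\theta$, the reduced state of $\Omega(\theta)$ on $A$ equals $e^{-\kappa(K_A)}$ on its support, where
$$\kappa(a)=\ln\binom{d+a-1}{a}-\ln p_a .$$
The same holds for $B$. Put $g(a)=\kappa(a)-\nu a$. Since $\beta-\tau\nu=\alpha$,
$$\mathsf W_{A|B}(\Omega(\beta))=e^{-i\tau(\kappa(K_A)-\kappa(K_B))}\,\Omega(\beta)=e^{-i\tau(g(K_A)-g(K_B))}\,\Omega(\alpha).$$
Both $K_A$ and $K_B$ have distribution $p$. The distance of this vector from $\Omega(\alpha)$ is therefore at most $2\tau\sqrt{\operatorname{Var}_pg}$. It remains to show that $\operatorname{Var}_pg\le1$.

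We have $\kappa(b+1)-\kappa(b)=\ln\frac{d+b}{S-b}$, and hence
$$g(b+1)-g(b)=\ln\frac{d+b}{d+S/2}-\ln\frac{S-b}{S/2}.$$
Let $b\sim\mathrm{Bin}(S-1,\tfrac12)$. Then $\mathbb E(b-S/2)^2=S/4$ and $\Pr[b]/(S-b)=2p_b/S$. Using $|\ln(s/t)|\le|s-t|/\sqrt{st}$ and $d\ge S$,
$$\mathbb E\ln^2\frac{d+b}{d+S/2}\le\frac1{4S},\qquad\mathbb E\ln^2\frac{S-b}{S/2}\le\frac4{S^2}\sum_{b=0}^{S-1}p_b\Big(b-\frac S2\Big)^2\le\frac1S .$$
The Efron–Stein inequality for $S$ fair bits now gives
$$\operatorname{Var}_pg\le\frac S4\,\mathbb E\big(g(b+1)-g(b)\big)^2\le\frac S4\cdot\frac{(1/2+1)^2}{S}=\frac9{16}.\qquad∎$$

### 6.2 The desamplizer

**Theorem 6.2.** *Fix $\delta>0$. Let $0\le\alpha<\beta\le\pi/2$ and $S\le2^n-1$. For $x\in\{0,1\}^N$, draw the pairs $(\varphi_j,\psi_j)$ independently, from $\mu_\alpha$ if $x_j=0$ and from $\mu_\beta$ if $x_j=1$.*

*For every protocol with $S$ samples per state and $q$ qubits in $r$ messages, there is a quantum algorithm with*
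$$O_\delta\Big(1+\frac{(\beta-\alpha)(q+N^3r)}{\nu}\Big)$$
*queries to $x$ whose output is $\delta$-close to Alice's average output, for every $x$. If the protocol computes $f(x)$ with probability at least $2/3$, then*
$$q+N^3r=\Omega\Big(\frac{\nu\,\mathrm Q(f)}{\beta-\alpha}\Big).$$

*Proof.* Apply Theorem 5.5 to the gadget of Lemma 6.1. ∎

## 7 The Protocol

We use the multi-samplizer of [WZ24, Theorem 6.3]. Suppose a circuit makes $Q_k$ controlled calls to the reflection about its $k$-th state. The samplizer implements the circuit to diamond distance $\delta$ with $O(Q_k\sum_mQ_m/\delta)$ samples of the $k$-th state. Its construction replaces each call by a channel acting only on the qubits of that call and on fresh samples of that state. A call made by the owner of the samples therefore stays local.

**Theorem 7.1.** *The problem $f_\ell$ has a protocol without prior entanglement that sends $O(\ell\,\mathrm Q(f))$ messages of $n+\lceil\log_2(N+1)\rceil$ qubits and uses $O(N\ell^2\mathrm Q(f)^2)$ samples per state.*

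*Proof.* Alice runs an algorithm for $f$ with error $1/10$. It makes $Q=O(\mathrm Q(f))$ phase queries $|j\rangle\mapsto(-1)^{x_j}|j\rangle$, where $0\le j\le N$ and $x_0=0$. She keeps one sample of $\varphi_j$ in a register $T_j$ for each $j\ge1$, together with a blank register $T_0$. Each query is implemented as follows.

1. Controlled on the index $j$, Alice swaps $T_j$ with $T_0$.
2. The parties repeat the following $\ell$ times. Alice sends the index and $T_0$ to Bob. Controlled on $j\ge1$, he applies $R_{\psi_j}$ to $T_0$. He returns both registers, and Alice applies $R_{\varphi_j}$ in the same way.
3. Alice undoes the swap.

**Correctness.** If $x_j=0$, then $R_{\varphi_j}R_{\psi_j}=I$. If $x_j=1$, this product has eigenvalues $e^{\pm i\pi/\ell}$ on the span of the two states [WZ24, Lemma 5.1]. In both cases
$$(R_{\varphi_j}R_{\psi_j})^\ell\varphi_j=(-1)^{x_j}\varphi_j.$$
So the three steps perform an exact query and restore all the registers $T_j$. Samplizing with $\delta=1/10$ leaves the total error below $1/3$.

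**Complexity.** There are $2\ell Q$ messages. Each of the $2N$ reflections receives $\ell Q$ controlled calls, so $O(N\ell^2Q^2)$ samples of each state suffice. ∎

## 8 Optimality

### 8.1 Lower bounds for comparing pure states

**Theorem 8.1.** *If $S\le2^{n/2}$, every protocol for $f_\ell$ satisfies $q+N^3r=\Omega(n\ell\,\mathrm Q(f))$.*

*Proof.* Apply Theorem 6.2 with $\alpha=0$ and $\beta=\pi/2\ell$. For $x$ in the domain of $f$, every input drawn there satisfies the promise. Also $\nu\ge\ln(2^n/S)\ge\frac n2\ln2$. ∎

This gives the lower bounds in the first row of Table 1. If $n\ge N^3$ and messages have at most $n$ qubits, then $q+N^3r\le2nr$. If the average message has at least $N^3$ qubits, then $q+N^3r\le2q$. Theorem 7.1 matches both bounds, after splitting each of its messages in two for the first.

**Corollary 8.2.** *Let $0<\varepsilon\le1/4$ and $c/\varepsilon^2\le S\le2^{n/2}$, for a sufficiently large constant $c$. Given $S$ samples per party, estimating $\mathrm T(\varphi,\psi)$ or $\mathrm F(\varphi,\psi)$ to additive error $\varepsilon$ takes $\Theta(n/\varepsilon)$ qubits of total communication. The lower bound allows unlimited entanglement and any number of messages.*

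*Proof.* Use Theorem 6.2 with $N=1$ and $f(x)=x$, noting that $r\le q$. For trace distance, take $(\alpha,\beta)=(0,\arcsin3\varepsilon)$. For fidelity, take $(\alpha,\beta)=(\arccos3\varepsilon,\pi/2)$. In each case an $\varepsilon$-estimate determines $x$, and $\beta-\alpha=O(\varepsilon)$.

For the upper bound, Alice runs the estimator of [WZ24, Theorem 7.1], which uses $O(1/\varepsilon^2)$ samples. For each of its $O(1/\varepsilon)$ controlled calls to $R_\psi$, the $n+1$ qubits involved travel to Bob and back. ∎

### 8.2 Lower bounds for classical inputs

Now let $d=2^n$. For a nonzero matrix $C$ indexed by $\mathbb F_2^n$, define the unit vector
$$[C]=\|C\|_F^{-1}\sum_{u,v}C_{uv}\,|u\rangle_A|u\rangle_E|v,v\rangle_B .$$
Let $C_b$ be the $0/1$ matrix of the condition $u\cdot v=b$. Suppose a protocol ignores the second copy of $v$. Running it on $[C_b]$ is then the same as running it on a uniformly random pair with $u\cdot v=b$.

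**Lemma 8.3.** *For $n\ge3$ and a suitable phase $e^{i\vartheta}$, the pair $(e^{i\vartheta}[C_0],[C_1])$ is a $\tau$-gadget with $\tau=\pi/\ln d$.*

*Proof.* We have $\tau\le2$ because $d\ge8$. Let $I'$ be the projector onto the nonzero indices, and let $P$ be the projector onto their uniform superposition.

The matrix $C_1$ is symmetric, and its row indexed by $0$ vanishes. Every other row has $d/2$ ones, and two distinct such rows share $d/4$ of them. Thus
$$C_1P=\frac d2P,\qquad C_1^2=\frac{d^2}4P+\frac d4(I'-P).$$

The reduced state of $[C_1]$ on $A$ is $I'/(d-1)$, whose flow contributes only a global phase. The reduced state on $B$ has two distinct nonzero eigenvalues, whose ratio is $d$. Since $d^{-i\tau}=-1$, its flow changes the sign of the component $\frac d2P$ relative to the rest of $C_1$. So, up to a global phase,
$$\mathsf W_{A|B}([C_1])=[dP-C_1].$$

We compare this with $C_0=J-C_1$, where $J$ is the $d\times d$ all-ones matrix. We have
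$$\|J-dP\|_F^2=2d^2-2d(d-1)=2d.$$
Both $C_0$ and $dP-C_1$ have squared Frobenius norm at least $d(d-1)/2$. Nonzero vectors in a Hilbert space satisfy
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{\|a-b\|}{\sqrt{\|a\|\,\|b\|}}.$$
Therefore $\|[dP-C_1]-[C_0]\|\le2/\sqrt{d-1}\le2\pi/\ln d=2\tau$. ∎

**Theorem 8.4.** *For $n\ge3$, every entanglement-assisted protocol for $f\circ\mathrm{IP}_n$ with error at most $1/3$ satisfies $q+N^3r=\Omega(n\,\mathrm Q(f))$. If also $n\ge N^3$, some protocol has $q+N^3r=O(n\,\mathrm Q(f))$.*

*Proof.* The lower bound is Theorem 5.5 applied to Lemma 8.3.

The upper bound is the simulation of [BCW98]. For each query, Alice coherently sends $(j,u_j)$. Bob applies the phase $(-1)^{u_j\cdot v_j}$ and returns the registers, and Alice erases $u_j$. This takes $O(\mathrm Q(f))$ messages of $n+O(\log N)$ qubits. ∎

The second row of Table 1 follows in the same way as the first.

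## 9 Conclusion

For functions of $N$ pairwise comparisons between states of $n\ge N^3$ qubits, samplizing an optimal query algorithm minimizes the number of $n$-qubit messages up to a constant factor. This remains true with $2^{n/2}$ samples and unlimited entanglement. The reason is that modular flow turns an arbitrary protocol into a feasible solution of the dual adversary program. The same mechanism gives a tight lifting theorem for classical inputs in this regime.

Three questions remain.

1. Can the term $N^3r$ be removed? Apart from a one-time cost at the start, it comes entirely from Step 2 of Lemma 5.3.
2. Does Theorem 8.1 have an analogue when classical communication is free and entanglement is the cost?
3. Is there a desamplizer for every unitarily invariant property of the $2N$ states, including those that involve the overlaps $\langle\varphi_j|\psi_k\rangle$ with $j\ne k$?
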